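# One Byzantine Worker Can Choose the Minimizer: A Limit on Memoryless Aggregation under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

El Mhamdi, Guerraoui and Rouault observed that Byzantine-resilient SGD can converge to a poor model. Their remedy, Bulyan, narrows the *leeway* that the aggregation rule leaves to the attacker. We show that no amount of narrowing removes the problem.

We study least-squares training with fresh Gaussian label noise and sufficiently small Robbins–Monro steps. The rule may be any memoryless, symmetric rule that is unbiased, with bounded second moment, on Gaussian inputs. This includes Bulyan, and also rules whose output never leaves the convex hull of the honest gradients. We attack a wide two-layer tanh network with fixed output weights and generic training inputs. One Byzantine worker, among any number $n$, makes SGD converge to a global minimizer with *arbitrary prescribed predictions*, up to any tolerance, on a finite test set. The worker submits only true gradients of genuine batches. It merely discards a batch now and then and draws another.

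We also determine how long a rule can resist near a minimizer at which the gradient fields are not involutive. The training time needed to move the model a constant distance is of order $n^2$ for the best rule, up to a logarithmic factor.

## 1. Introduction

In distributed stochastic gradient descent (SGD), a master updates a model with gradients computed by workers. Some workers may be Byzantine, so the master combines the gradients with a robust *gradient aggregation rule* (GAR). Early rules were designed to guarantee convergence (Blanchard et al., 2017).

El Mhamdi et al. (2018) argued that this goal is too weak for neural networks. They showed that distance-based rules let an attacker shift one coordinate by a large amount, and found experimentally that training then settles on an ineffective model. Their rule, Bulyan, keeps each coordinate close to the honest values.

One can go further along this road. The output can be required to lie within the honest range in *every* direction, that is, in the convex hull of the honest gradients (Mendes et al., 2015; see Cambus et al., 2026, for related conditions). One could even certify that every submitted vector is the gradient of a genuine batch. **Would the final model then be safe?**

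We show that it would not. Under Gaussian label noise and small steps, we prove three results for the class of memoryless rules in Definition 1.

1. One worker can carry SGD along any path of regular global minimizers on which the per-example gradients satisfy Hörmander's bracket condition. Training then converges near the end of the path (Theorem 1).
2. For tanh networks with fixed output weights and generic inputs, this condition holds whenever the neurons are distinct, at every width (Proposition 1). In a wide network the worker can therefore dictate the predictions on any finite test set (Theorem 2).
3. Under a non-degeneracy condition, the best rule delays a constant displacement by a time of order $n^2$, up to a logarithm (Theorem 3).

Earlier attacks give different conclusions. Baruch et al. (2019) experimentally defeat Bulyan with fabricated vectors that stay within the honest spread. Karimireddy et al. (2021) prove that algorithms which ignore worker identities can be kept away from the optimum. Their attack raises the training loss, whereas ours ends at its minimum.

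The closest general result is that of Mahloujifar et al. (2019). Against any protocol, one of $n$ parties, tampering with its data at rate $\delta$ and using correct labels only, can raise the probability of a bad event from $\mu$ to $\mu^{1-\delta/n}$. For our smaller class of protocols, the probability rises to nearly one even when it is arbitrarily small without the attack.

Section 2 gives the model and Section 3 the attack. Section 4 treats neural networks, and Section 5 the best possible delay. Section 6 discusses limitations and further related work.

## 2. Model

### 2.1. Distributed SGD

A model with parameters $x\in\mathbb R^d$ makes predictions $\varphi_1(x),\dots,\varphi_N(x)$ on $N$ training inputs, with each $\varphi_i$ of class $C^\infty$. Let $y\in\mathbb R^N$ be the true labels, and write
$$r(x)=\varphi(x)-y,\qquad Q(x)=\tfrac12|r(x)|^2,\qquad X_i=\nabla\varphi_i .$$
Let $J(x)$ be the $N\times d$ Jacobian, with rows $X_i(x)$. The *regular global minimizers* form the manifold
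$$M=\{x:\ r(x)=0,\ \operatorname{rank}J(x)=N\}.$$

A *batch* consists of the $N$ inputs with labels $y+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_N)$. At round $t$, each honest worker draws an independent batch and submits its gradient
$$V=J(x_t)^\top\big(r(x_t)-\sigma\xi\big).$$
Averaging several batches only changes $\sigma$. The master aggregates the $n$ submissions into $F_t$ and sets $x_{t+1}=x_t-\eta_tF_t$.

The steps are deterministic and positive, with
$$\sum_t\eta_t=\infty,\qquad S:=\sum_t\eta_t^2<\infty .$$
Our results require $S$ to be small. The fading schedule of El Mhamdi et al. (2018) qualifies when its initial rate is small. The *duration* of a sequence of rounds is the sum of its steps. We write $\mathbb E_t$ for expectation given the history before round $t$.

### 2.2. Adversary

The adversary controls one worker and knows the learning problem and the current parameters. It does not see the other submissions.

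Fix $\delta\in(0,\frac12]$. For $u\in\mathbb R^N$, let $\chi_u(\xi)$ be $u\cdot\xi$ clipped to $[-\delta,\delta]$. In each round of a **redraw attack**, the worker proceeds as follows.

1. It chooses $u$ and draws a genuine batch $\xi$.
2. With probability $\delta-\chi_u(\xi)$, it replaces this batch by a fresh genuine one.
3. It submits the true gradient of the batch it holds.

Since $\chi_u$ is odd, a redraw has overall probability $\delta$. The submitted noise thus has density $(1-\delta+\chi_u)+\delta=1+\chi_u$ with respect to the honest law.

### 2.3. Gradient aggregation rules

**Definition 1 (Admissible rule).** A rule is a measurable map $F:(\mathbb R^d)^n\to\mathbb R^d$, possibly using fresh random coins. It is *admissible* with constant $K\ge1$ if:

1. the law of its output is unchanged when the inputs are permuted;
2. for i.i.d. Gaussian inputs $V_1,\dots,V_n$, with any mean and any (possibly singular) covariance,
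$$\mathbb EF=\mathbb EV_1,\qquad \mathbb E|F|^2\le K\,\mathbb E|V_1|^2 .$$

Given the moment bound, unbiasedness is automatic if $F$ commutes in law with translations and with $v\mapsto-v$. The moment bound holds with $K=n$ if each output coordinate lies within the range of the inputs. Hence, with ties broken uniformly at random, the following rules are admissible: Average, Krum, GeoMed, Brute, the coordinate-wise median and trimmed mean, and Bulyan built on any of them.

Another admissible rule outputs the centroid of the intersection of the convex hulls of all subsets of $n-1$ inputs, or the average if this intersection is empty. In our model the submissions span at most $N+1$ dimensions, whatever one Byzantine worker does. For $n\ge N+3$, Helly's theorem makes the intersection nonempty. This rule then always answers inside the convex hull of the honest gradients.

## 3. An attack on every admissible GAR

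### 3.1. Intuition

Near $M$, every genuine gradient is almost orthogonal to $M$. It may seem that an attacker restricted to such gradients cannot move the model along $M$.

For a linear model this is true. If the output stays in the span of the honest gradients, then $x_t\in x_0+\operatorname{range}J^\top$, and this affine space contains only one minimizer.

For a nonlinear model, the span turns as $x$ moves. Following $X_i$, $X_j$, $-X_i$, $-X_j$ for time $h$ each produces the displacement
$$h^2[X_i,X_j]+O(h^3),\qquad [X,Y]:=DY\,X-DX\,Y .$$
This displacement may have a component along $M$, where nothing pulls the model back. Longer loops give iterated brackets.

These effects are of high order in $h$, so an unknown nonlinear rule could conceivably cancel them. The next lemma excludes this.

### 3.2. Every rule responds like the average

**Lemma 1.** *Let $F$ be admissible. At parameters $x$, under a redraw attack with vector $u$,*
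$$\mathbb EF=J^\top\Big(r-\frac\sigma n\,u\Big)-e,\qquad |e|\le \big(K\,\mathbb E|V|^2\big)^{1/2}\,|u|\,e^{-\delta^2/(4|u|^2)},$$
*with $e=0$ if $u=0$. Moreover $\mathbb E|F|^2\le2K\,\mathbb E|V|^2$. Here $V$ is an honest gradient.*

*Proof.* Let $\mathbb E^0$ denote expectation when all workers are honest, with noises $\xi_1,\dots,\xi_n$. Shifting every noise by $su$ keeps the inputs i.i.d. Gaussian. Unbiasedness therefore gives
$$\mathbb E^0\Big[F\exp\Big(s\sum_ju\cdot\xi_j-\tfrac12ns^2|u|^2\Big)\Big]=J^\top(r-s\sigma u).$$
As $F$ is square integrable, we may differentiate at $s=0$. By symmetry the $n$ resulting terms are equal, so
$$\mathbb E^0[F\,(u\cdot\xi_1)]=-\tfrac\sigma nJ^\top u .$$

Under the attack, $\mathbb EF=\mathbb E^0[F(1+\chi_u(\xi_1))]$. This is the stated formula, with $e=\mathbb E^0[F(u\cdot\xi_1-\chi_u(\xi_1))]$. If $g$ is the standard normal density, then
$$\mathbb E^0\big(u\cdot\xi_1-\chi_u(\xi_1)\big)^2=2|u|^2\int_0^\infty s^2g\big(s+\delta/|u|\big)\,ds\le|u|^2e^{-\delta^2/(2|u|^2)} .$$
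Cauchy–Schwarz bounds $e$. The last claim follows from $1+\chi_u\le2$. ∎

The rule enters the mean update only through $e$, which is smaller than every power of $|u|$ as $u\to0$.

### 3.3. Following a plan

Fix a compact set $U_0$, its closed $1$-neighborhood $U$, and an integer $k\ge2$. For a small constant $c_0>0$, put
$$h=\frac{c_0}{n\sqrt{\log(2nK)}} .\tag{1}$$
Constants $c,C$ may depend on the model, $\sigma$, $\delta$, $k$ and the compact sets involved. They never depend on $n$, $F$, $K$, $c_0$ or the steps.

Let $W_t=\sum_{s<t}\eta_s(F_s-\mathbb E_sF_s)$, stopped when the iterates leave $U$. By Lemma 1 and Doob's inequality, under any redraw attack the event
$$\mathcal E=\Big\{\sup_t|W_t|\le\zeta\Big\}\quad\text{has probability at least}\quad 1-CKS/\zeta^2 .\tag{2}$$

A *plan* from $\hat x$ is a measurable map $a:[0,1]\to\mathbb R^N$ with $|a|\le h$. Its curve solves $\dot\gamma=J(\gamma)^\top a$ with $\gamma(0)=\hat x$.

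**Lemma 2.** *Let $c_0$ be small enough and $\zeta,S\le h^{k+1}$. Suppose the current iterate is within $h^{k+1}$ of a point $\hat x\in U_0$ with $|r(\hat x)|\le h$. For every plan from $\hat x$, there is a redraw attack of duration at most $2$ which, on $\mathcal E$, stays in $U$ and ends within $Ch^{k+1}$ of $\gamma(1)$.*

*Proof.* Extend $a$ by zero after time $1$. Let $s_t$ be the duration elapsed since the plan began, and stop as soon as $s_t\ge1$. Let $a_t$ be the average of $a$ over $[s_t,s_{t+1}]$. The worker chooses
$$u_t=\frac n\sigma\big(a_t+r(x_t)\big).$$
By Lemma 1, while the iterates are in $U$,
$$x_{t+1}=x_t+\eta_tJ(x_t)^\top a_t+\eta_te_t-(W_{t+1}-W_t).$$
The curve satisfies
$$\gamma(s_{t+1})=\gamma(s_t)+\eta_tJ(\gamma(s_t))^\top a_t+O(\eta_t^2).$$

Put $\Delta_t=|x_t-\gamma(s_t)|$. As long as $\Delta_t\le h$, we have $x_t\in U$ and $|r(x_t)|\le Ch$. Hence $|u_t|\le Cc_0/\sqrt{\log(2nK)}$, and for small $c_0$,
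$$|e_t|\le C\sqrt K\,(2nK)^{-c/c_0^2}\le c_0^{k+1}(2nK)^{-2(k+1)}\le h^{k+1}.$$
Subtracting the two recursions and summing over the rounds of the plan gives, on $\mathcal E$,
$$\Delta_{t+1}\le Ch^{k+1}+Ch\sum_{s\le t}\eta_s\Delta_s .$$
Gronwall's inequality yields $\Delta_{t+1}\le Ch^{k+1}\le h$. This closes the induction and proves the lemma. ∎

We always take $\hat x$ in a fixed finite grid of mesh $h^{k+1}$. Only finitely many plans are then used, so the strategies are measurable.

### 3.4. Coming to rest

The next lemma shows that SGD settles once the attack stops. It also bounds the effect of a bias lying in $\operatorname{range}J^\top$, which we need in Section 5.

**Lemma 3.** *Let $\Gamma\subset M$ be compact and $\varepsilon>0$. There is $\Delta>0$, depending only on the model, $\Gamma$ and $\varepsilon$, with the following property. Let $\bar x\in\Gamma$ and $T\le\infty$. Suppose that, whenever $|x_t-\bar x|\le\varepsilon$,*
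$$\mathbb E_tF_t=J(x_t)^\top\big(r(x_t)+v_t\big),\qquad|v_t|\le\beta,\qquad\mathbb E_t|F_t|^2\le K' .$$
*If*
$$|x_0-\bar x|+\sum_{t<T}\beta^2\eta_t+K'S\le\Delta,$$
*then with probability at least $1-\varepsilon$, all iterates up to round $T$ are within $\varepsilon$ of $\bar x$. If $\beta=0$ and $T=\infty$, then almost surely on this event they converge to a point of $M$.*

*Proof.* Let $P$ be the nearest-point projection onto $M$, which is smooth near $\Gamma$. On $M$, the map $DP$ annihilates the normal space $\operatorname{range}J^\top$. Hence, on a neighborhood of $\Gamma$,
$$JJ^\top\succeq cI,\qquad|x-P(x)|\le C|r(x)|,\qquad\|DP(x)J(x)^\top\|\le C|r(x)| .\tag{3}$$
Shrink $\varepsilon$ so that the $\varepsilon$-neighborhood of $\Gamma$ lies well inside this neighborhood. Modify $Q$ and $P$ farther away so that both have bounded first and second derivatives and $Q\ge0$. Stop the process at round $T$ or when it leaves the $\varepsilon$-ball around $\bar x$.

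We have $r^\top JJ^\top(r+v)\ge c|r|^2-C\beta^2$. Before the stopping time, Taylor's formula therefore gives
$$\mathbb E_tQ(x_{t+1})\le Q(x_t)-c\eta_t|r(x_t)|^2+C(\beta^2\eta_t+K'\eta_t^2).$$
So the stopped process
$$Q(x_t)+c\sum_{s<t}\eta_s|r(x_s)|^2+C\sum_{t\le s<T}(\beta^2\eta_s+K'\eta_s^2)\tag{4}$$
is a nonnegative supermartingale with initial value $O(\Delta)$. Its supremum tends to $0$ in probability as $\Delta\to0$.

The increment $P(x_{t+1})-P(x_t)$ is the sum of three terms:

- a drift of norm at most $C\eta_t(|r(x_t)|^2+\beta^2)$, by (3);
- a martingale increment, where the variances sum to at most $CK'S$;
- a remainder of norm at most $C\eta_t^2|F_t|^2$, where the expectations sum to at most $CK'S$.

Thus $\sup_t|P(x_t)-P(x_0)|$ also tends to $0$ in probability, as does the longest step $\sup_t\eta_t|F_t|$. All these bounds are uniform in $\bar x$.

By (3), for small $\Delta$ and with probability at least $1-\varepsilon$, every iterate before the stopping time is within $\varepsilon/2$ of $\bar x$ and every step is shorter than $\varepsilon/2$. In that case the process never leaves the ball.

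Finally, let $\beta=0$ and $T=\infty$. The three series above converge almost surely, so $P(x_t)$ converges. By (4), $Q(x_t)$ converges and $\sum_t\eta_t|r(x_t)|^2<\infty$. Since $\sum_t\eta_t=\infty$, we get $r(x_t)\to0$, and (3) concludes. ∎

### 3.5. Choosing the minimizer

The *bracket condition of step $k$* holds at $x$ if the $X_i$ and their iterated brackets of length at most $k$ span $\mathbb R^d$ at $x$. This is an open condition. We use the following quantitative form of the Chow–Rashevskii theorem (Nagel et al., 1985).

> If the bracket condition of step $k$ holds on a compact set, there is $c_1>0$ such that, for all small $h$, every $\hat x$ in the set and every $p$ with $|p-\hat x|\le c_1h^k$, some plan from $\hat x$ has $\gamma(1)=p$.

**Theorem 1.** *Suppose the gradient flow of $Q$ from $x_0$ converges to $x^*\in M$. Let $\Gamma\subset M$ be a smooth path from $x^*$ to $x^\dagger$ on which the bracket condition of step $k\ge2$ holds. Fix $\varepsilon>0$ and $\delta\in(0,\frac12]$. For every $n$, every admissible rule and all sufficiently small $S$, each of the following has probability at least $1-\varepsilon$.*

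1. *Without an attack, SGD converges to a point of $M$ within $\varepsilon$ of $x^*$.*
2. *Under a suitable redraw attack by one worker, SGD converges to a point of $M$ within $\varepsilon$ of $x^\dagger$.*

*The attack has duration $O\big((n^2\log(2nK))^{k/2}\big)$, with a constant independent of $n$ and of the rule.*

*Proof.* Let $U_0$ be a compact neighborhood of $\Gamma$ and of the flow trajectory. Take $\Delta$ from Lemma 3 with tolerance $\varepsilon/2$. Choose $c_0$, then $\zeta$, then $S$ small enough. In particular, arrange that $\mathcal E$ has probability at least $1-\varepsilon/2$.

The worker is honest at first. The flow comes within $c_1h^k/8$ of $x^*$ in finite time, and $\mathbb E_tF_t=\nabla Q(x_t)$ during this phase. On $\mathcal E$, Gronwall's inequality places the corresponding iterate within $c_1h^k/4$ of $x^*$. If the worker stays honest, Lemma 3 with $\beta=0$ and $K'=CK$, applied from this round, proves the first claim.

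For the second claim, choose points $p_0=x^*,\dots,p_L=x^\dagger$ on $\Gamma$, with consecutive distances at most $c_1h^k/2$ and $L\le Ch^{-k}$. Suppose the iterate is within $c_1h^k/4$ of $p_\ell$. Its nearest grid point $\hat x$ satisfies
$$|r(\hat x)|\le h,\qquad|\hat x-p_{\ell+1}|\le c_1h^k .$$
So some plan leads from $\hat x$ to $p_{\ell+1}$. By Lemma 2, the worker brings the iterate within $Ch^{k+1}\le c_1h^k/4$ of $p_{\ell+1}$. Errors do not accumulate, because each plan starts from the position actually reached.

After $L$ stages the iterate is within $\Delta/2$ of $x^\dagger$. The worker becomes honest, and Lemma 3 applies. The duration is at most $2L$, which with (1) gives the stated bound. ∎

## 4. The attack on neural networks

Inputs are vectors $z=(z',1)\in\mathbb R^D$ with $D\ge2$, where the last coordinate provides the bias. We consider the network
$$\varphi(x;z)=\frac1{\sqrt m}\sum_{j=1}^m\tanh(w_j\cdot z),\qquad x=(w_1,\dots,w_m)\in\mathbb R^{mD},$$
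with $\varphi_i=\varphi(\,\cdot\,;z_i)$. Up to the factor $m^{-1/2}$, the field $X_i$ moves every neuron by the same field
$$Z_i(w)=\operatorname{sech}^2(w\cdot z_i)\,z_i .$$
These fields can never separate two equal neurons. For generic inputs, that is the only obstruction.

**Proposition 1.** *Let $N\ge D+1$. For Lebesgue-almost every $(z_1',\dots,z_N')$ and every width $m$, the bracket condition holds, with some finite step, at every $x$ whose neurons are pairwise distinct.*

The proof is in Appendix A. Note that $D+1$ training inputs suffice, however many parameters the network has.

**Theorem 2.** *Take distinct training inputs as in Proposition 1, any labels, and any finite test set disjoint from the training inputs. Fix $B,\varepsilon>0$. For all large enough $m$, with probability at least $1-\varepsilon$ over an initialization with i.i.d. $\mathcal N(0,I_D)$ neurons, the following holds.*

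*Choose any target in $[-B,B]$ for each test input, any $n$, any admissible rule, and any $\sigma>0$ and $\delta\in(0,\frac12]$. If $S$ is small enough, one worker has a redraw attack under which, with probability at least $1-\varepsilon$, SGD converges to a network with $Q=0$ whose test predictions are all within $\varepsilon$ of their targets.*

*Proof.* We construct the path required by Theorem 1. Constants in this proof do not depend on $m$.

**Linear independence.** Let $\tau(w)$ be the vector of values $\tanh(w\cdot z)$ over all training and test inputs. These vectors span the whole space.

Indeed, suppose $\sum_zc_z\tanh(w\cdot z)\equiv0$ with $c\ne0$. Choose $v$ so that the numbers $v\cdot z$ are positive and distinct, put $w=sv$, and differentiate in $s$. As $s\to\infty$, the nonzero term with the smallest $v\cdot z$ dominates, a contradiction.

The same argument shows that $Z_1,\dots,Z_N$ are linearly independent functions.

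**Initialization.** By the law of large numbers, $J(x_0)J(x_0)^\top$ tends to the Gram matrix of the $Z_i$ in Gaussian $L^2$, which is positive definite. Each initial prediction has mean zero and variance at most one.

Put $q=\lceil C_1\sqrt m\rceil$, with $C_1$ chosen below. The contribution of the first $q$ neurons to a prediction has mean zero and variance at most $q/m$. So, for large $m$, with probability at least $1-\varepsilon$:

- the neurons are distinct and $JJ^\top\succeq cI$;
- all training and test predictions are bounded by a constant independent of $C_1$;
- the first $q$ neurons contribute at most $m^{-1/8}$ to each of these predictions.

**An approximate target.** Let $y^\dagger$ list the labels and the targets. Fix a basis $(\tau(\omega_l))_l$. Expand the difference between $y^\dagger$ and the initial predictions in this basis, and round each coefficient to $n_l/\sqrt m$ with $n_l\in\mathbb Z$. If $C_1$ is large enough, then $\sum_l|n_l|\le q$ for all targets in $[-B,B]$.

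Replace the first $q$ neurons by $|n_l|$ copies of $\operatorname{sign}(n_l)\,\omega_l$ for each $l$, padded with zero neurons. The resulting network $x'$ has predictions $y^\dagger+o(1)$.

Only $q$ neurons vary on the segment from $x_0$ to $x'$. On this segment $|r|$ is therefore at most a constant $R$, and $JJ^\top$ changes by $O(q/m)$. So the least singular value of $J$ stays above a constant $2\mu>0$.

**A path in $M$.** The Hessian of each $\varphi_i$ is block diagonal, with norm $O(m^{-1/2})$. For large $m$, the least singular value of $J$ thus exceeds $\mu$ within distance $R/\mu+1$ of the segment.

Run the gradient flow from any point of the segment. While it remains in this region,
$$\frac{d}{dt}|r|\le-\mu|\dot x|\le-\mu^2|r| .$$
Its length is at most $R/\mu$, so it stays in the region and converges exponentially, uniformly in the starting point. The limits form a continuous path in the manifold
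$$M'=\{x\in M:\ JJ^\top\succ\mu^2I\}.$$

This path starts at the limit $x^*$ of the flow from $x_0$. It ends within $|r(x')|/\mu=o(1)$ of $x'$. Since $|\nabla_x\varphi(x;z)|\le|z|$, the predictions at its end are $y^\dagger+o(1)$.

**Avoiding collisions.** Along the flow from $x_0$, all neurons solve the same equation
$$\dot w=-m^{-1/2}\sum_ir_i(t)Z_i(w).$$
Its Lipschitz constant is integrable in $t$, so the neurons of $x^*$ are distinct.

Deleting two neurons changes $JJ^\top$ by $O(1/m)$. Hence $x\mapsto(r(x),w_j-w_l)$ is a submersion at every point of $M'$, for all $j\ne l$. Each set $M'\cap\{w_j=w_l\}$ is then a closed submanifold of $M'$ of codimension $D\ge2$.

By general position, we can perturb the path in $M'$ into a smooth path from $x^*$ that avoids these sets, moving its end arbitrarily little. By Proposition 1 and compactness, the bracket condition holds along it with a single step $k$. Theorem 1, with a small enough tolerance, completes the proof. ∎

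## 5. The longest delay a rule can achieve

An admissible rule cannot prevent the attack, but it can slow it down. We determine by how much, for a fixed learning problem and a growing number of workers.

Define the **projected median** as follows. Let $A$ be the intersection of the affine hulls of all subsets of $n-1$ inputs. Output the orthogonal projection of the coordinate-wise median onto $A$, or the median itself if $A$ is empty.

This rule is symmetric, odd and translation-equivariant. For Gaussian inputs of rank at most $n-2$, the set $A$ is almost surely their support. For larger rank it is almost surely empty. In both cases $|F-\mathbb EV_1|^2\le\sum_j|V_j-\mathbb EV_1|^2$, so the rule is admissible with $K=2n$.

**Theorem 3.** *Let $x_0=x^*\in M$, and suppose that some bracket $[X_i,X_j](x^*)$ lies outside $\operatorname{range}J(x^*)^\top$. There is $\rho>0$ such that, for all $\varepsilon>0$ and $\delta\in(0,\frac12]$, the following hold for small enough $S$, with constants $c,C>0$ independent of $n$ and of the rule.*

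1. *Against every admissible rule, some redraw attack of duration at most $Cn^2\log(2nK)$ makes SGD converge, with probability at least $1-\varepsilon$, to a global minimizer at distance at least $\rho$ from $x^*$.*
2. *Let $n\ge N+3$ and use the projected median. Whatever one omniscient Byzantine worker submits, with probability at least $1-\varepsilon$ the iterates stay within $\rho/2$ of $x^*$ for a duration $cn^2$.*

*Proof.* (1) Let $\Pi(x)$ be the orthogonal projection onto $\ker J(x)$. Choose a unit vector $\omega$ and $\rho>0$ such that, within distance $3\rho$ of $x^*$, the matrix $J$ has rank $N$ and $\omega\cdot\Pi[X_i,X_j]\ge c$. We apply Lemma 2 with $k=2$.

Let $\hat x$ be a grid point with $|r(\hat x)|\le h^2$. Take the control that equals $\frac h2e_i,\frac h2e_j,-\frac h2e_i,-\frac h2e_j$ on the four quarters of $[0,1]$, where $e_i,e_j$ are coordinate vectors. Add to it the constant
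$$-(JJ^\top)^{-1}\big(r+(h/8)^2J[X_i,X_j]\big),$$
evaluated at $\hat x$. This constant is $O(h^2)$, so the sum is a plan. The loop formula of Section 3.1 gives
$$\gamma(1)=\hat x+(h/8)^2\,\Pi[X_i,X_j]-J^\top(JJ^\top)^{-1}r+O(h^3),$$
again with all terms evaluated at $\hat x$. In particular $r(\gamma(1))=O(h^3)$.

By Lemma 2 and induction, on $\mathcal E$ every stage starts with residual $O(h^3)$. Each stage therefore moves the iterate by $O(h^2)$ and increases $\omega\cdot x$ by at least $ch^2$. Within $C/h^2$ stages, some stage ends at distance at least $2\rho$ from $x^*$ and within $O(h^3)$ of $M$. The worker stops at the first such stage. Lemma 3 and (1) give the claim.

(2) Let $x_t$ be near $x^*$. Every subset of $n-1$ inputs contains $N+1$ honest gradients, and one such subset contains only honest gradients. So $A=\operatorname{range}J^\top$ almost surely.

In each coordinate, the median lies between two of the three most central order statistics of the $\nu=n-1$ honest values. Let $\Phi$ be the standard normal distribution function. For $\nu$ standard normal samples, the expected gap between the order statistics of ranks $l$ and $l+1$ is
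$$\binom\nu l\int\Phi^l(1-\Phi)^{\nu-l}\,ds\le\frac{C\nu}{l(\nu-l)},$$
where we used $\Phi'\ge c\,\Phi(1-\Phi)$ and the beta integral. By symmetry, the central order statistics have means $O(1/n)$. The median thus has bias $O(1/n)$.

Projecting onto $A$ gives
$$\mathbb E_tF_t=J^\top(r+v_t),\qquad|v_t|\le C/n,\qquad\mathbb E_t|F_t|^2\le Cn .$$
Lemma 3, with $\beta=C/n$ and tolerance $\min(\varepsilon,\rho/2)$, applies for a duration $\Delta/(2\beta^2)=cn^2$. ∎

For rules with $K$ polynomial in $n$, which include all those named in Section 2.3, the two bounds differ by a factor $O(\log n)$.

## 6. Concluding remarks

El Mhamdi et al. (2018) attributed the vulnerability of resilient SGD to dimension and non-convexity together, and Bulyan addresses the first. Our results show that the nonlinearity of the model is enough on its own. They do not conflict with bounds on the leeway in a single round, since in each round of the attack the submissions have nearly the honest law.

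The assumptions matter. We use fresh Gaussian label noise, so gradients remain noisy at a minimizer. We have no weight decay, which would add a restoring force along $M$. The required width and step sizes are not explicit, and we make no claim about the practical speed of the attack. Rules with memory, including worker momentum (Karimireddy et al., 2021), are not covered. Neither are rules that are biased on honest Gaussian inputs.

Several tools come from earlier work.

- Attacks that only select or reorder genuine data appear in Mahloujifar et al. (2019) and Shumailov et al. (2021).
- The first step of Lemma 1 is the classical score identity behind the Cramér–Rao bound.
- Lemma 3 follows the usual analysis of SGD near a manifold of minimizers (Fehrman et al., 2020). The flow estimate in Theorem 2 is the lazy-training argument (Chizat et al., 2019).
- Lie brackets of gradient fields were used to study implicit bias by Li et al. (2022), and conservation laws by Marcotte et al. (2023).
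- Cuchiero et al. (2020) steer arbitrarily many points with a few suitably chosen or generic vector fields. Proposition 1 proves such a statement for the particular fields that the network and its data impose.

Two questions remain. The first is whether the logarithm in Theorem 3 can be removed. The second is what a master must remember about each worker to stop the attack. The perturbations in a loop sum to nearly zero, and their effect comes from their order. This suggests that running sums may not be the right statistic to keep.

## References

Baruch, G., Baruch, M., and Goldberg, Y. A little is enough: Circumventing defenses for distributed learning. *NeurIPS*, 2019.

Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

Cambus, M., Melnyk, D., Milentijević, T., and Schmid, S. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

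Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2, 2020.

El Mhamdi, E. M., Guerraoui, R., and Rouault, S. The hidden vulnerability of distributed learning in Byzantium. *ICML*, 2018.

Fehrman, B., Gess, B., and Jentzen, A. Convergence rates for the stochastic gradient descent method for non-convex objective functions. *JMLR*, 21, 2020.

Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021.

Li, Z., Wang, T., Lee, J. D., and Arora, S. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022.

Mahloujifar, S., Mahmoody, M., and Mohammed, A. Universal multi-party poisoning attacks. *ICML*, 2019.

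Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.

Mendes, H., Herlihy, M., Vaidya, N., and Garg, V. K. Multidimensional agreement in Byzantine systems. *Distributed Computing*, 28, 2015.

Nagano, T. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan*, 18, 1966.

Nagel, A., Stein, E. M., and Wainger, S. Balls and metrics defined by vector fields I: Basic properties. *Acta Mathematica*, 155, 1985.

Shumailov, I., Shumaylov, Z., Kazhdan, D., Zhao, Y., Papernot, N., Erdogdu, M. A., and Anderson, R. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

## A. Proof of Proposition 1

Let $\mathfrak L$ be the real Lie algebra of vector fields on $\mathbb R^D$ generated by $Z_1,\dots,Z_{D+1}$. Brackets of the $X_i$ are computed neuron by neuron. So we must show that, for distinct $w_1,\dots,w_m$, the evaluation map
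$$\mathfrak L\to(\mathbb R^D)^m,\qquad Z\mapsto(Z(w_1),\dots,Z(w_m))\tag{5}$$
is onto. We may assume that any $D$ of $z_1,\dots,z_{D+1}$ are linearly independent, as this holds almost everywhere.

The *$\nu$-jet* of a field at a point is its Taylor polynomial of degree $\nu$ there. We first show that $\mathfrak L$ realizes every jet at every point, and then deduce that (5) is onto.

### A.1. A limiting algebra

Write $w=(v,b)\in\mathbb R^{D-1}\times\mathbb R$ and $\partial_a=\partial/\partial v_a$. Let $\mathfrak A$ be the Lie algebra generated by the $D+1$ fields
$$A_0=e^b\partial_b,\qquad A_a=e^b(v_a\partial_b+\partial_a)\quad(1\le a<D),\qquad A_*=e^b(v_1^2\partial_b+2v_1\partial_1).$$
We claim that $\mathfrak A$ realizes every jet at the origin.

Let $\mathcal P$ be the vector space of fields $Y$, with coefficients polynomial in $v$ and independent of $b$, such that $e^{jb}Y\in\mathfrak A$ for all large integers $j$. Write $Y^b$ for the $\partial_b$-component of $Y$. For fields $Y,Y'$ independent of $b$,
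$$[e^{jb}Y,e^{lb}Y']=e^{(j+l)b}\big([Y,Y']+l\,Y^bY'-j\,Y'^bY\big).\tag{6}$$

Formula (6) gives $[A_0,A_a]=e^{2b}\partial_a$ and $[A_0,A_*]=2e^{2b}v_1\partial_1$. It also gives $[A_0,e^{lb}Y]=l\,e^{(l+1)b}Y$ whenever $Y^b=0$. Hence $\partial_a$ and $v_1\partial_1$ belong to $\mathcal P$. Next,
$$[e^{jb}\partial_1,A_1]=e^{(j+1)b}(\partial_b-jv_1\partial_1),\qquad[e^{jb}\partial_b,A_a]=e^{(j+1)b}\big((1-j)v_a\partial_b+\partial_a\big).$$
Hence $\partial_b$ and $v_a\partial_b$ belong to $\mathcal P$.

Now let $Y,Y'\in\mathcal P$. Subtracting (6) for $(j,l)$ from (6) for $(j-1,l+1)$ shows that
$$Y^bY'+Y'^bY\in\mathcal P .$$
Take $Y=v_a\partial_b$, and let $Y'$ be a monomial times a coordinate field. The resulting field is $v_aY'$ or $2v_aY'$. By induction on the degree, $\mathcal P$ contains every field with coefficients polynomial in $v$.

By Vandermonde's determinant, the functions $e^{jb}$ with $j$ large realize every jet in $b$. This proves the claim.

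### A.2. All jets at every point

Fix $\nu$. By A.1, finitely many bracket expressions in the generators of $\mathfrak A$ span the $\nu$-jets at the origin. This persists under perturbations of the generators that are small in enough derivatives. We use two such perturbations.

First, consider the fields $e^{w\cdot z}z$ for the $D+1$ inputs
$$z'=0,\quad se_1,\ \dots,\ se_{D-1},\quad-se_1 .$$
As $s\to0$, their divided differences of orders zero, one and two converge to $A_0$, the $A_a$ and $A_*$. So, for some $s>0$, these fields generate all $\nu$-jets at the origin.

Second, as $t\to\infty$,
$$\tfrac14e^{2t}Z_i(w+te_D)\longrightarrow e^{-2w\cdot z_i}z_i ,$$
locally uniformly with all derivatives. The change of variables $w\mapsto-2w$ turns these limits into multiples of the previous fields. So, for these inputs and some $t$, the algebra $\mathfrak L$ realizes all $\nu$-jets at $te_D$.

This is witnessed by a nonzero determinant, which is a real-analytic function of the inputs. The determinant is therefore nonzero for almost all inputs. Intersecting over $\nu$, we find that for almost all inputs and every $\nu$, the algebra $\mathfrak L$ realizes all $\nu$-jets at *some* point.

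To pass to all points, let $\Theta_t$ be the flow of $Z_i$, which is complete and analytic. For $Y\in\mathfrak L$, the $\nu$-jet at $w$ of the pullback $\Theta_t^*Y$ is analytic in $t$. Its derivatives at $t=0$ are the jets of the fields $(\operatorname{ad}Z_i)^lY\in\mathfrak L$. So it remains in the space of $\nu$-jets of $\mathfrak L$ at $w$ for all $t$.

Pullback is an isomorphism of jet spaces, and the same argument applies with time reversed. Thus the space of $\nu$-jets of $\mathfrak L$ has the same dimension at $w$ and at $\Theta_t(w)$. The trajectories of $Z_i$ are the full lines parallel to $z_i$, and the $z_i$ span $\mathbb R^D$. Hence **$\mathfrak L$ realizes every jet at every point**. In particular, $\mathfrak L$ is infinite-dimensional.

### A.3. From one neuron to many

Suppose (5) is not onto for some distinct $w_1,\dots,w_m$, and take $m$ minimal. Then $m\ge2$.

Nagano's theorem (1966) states that a Lie algebra of analytic vector fields has, through each point, an analytic integral manifold whose tangent space is everywhere the evaluation of the algebra. Apply it to $\mathfrak L$ acting diagonally on $(\mathbb R^D)^m$. Let $\mathcal O$ be a small piece of the integral manifold through $(w_1,\dots,w_m)$.

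By minimality, the projection of $\mathcal O$ to any $m-1$ factors is a submersion. Thus
$$\dim\mathcal O=(m-1)D+e,\qquad0\le e<D .$$
Let $\mathfrak L_0\subset\mathfrak L$ consist of the fields vanishing at all of $w_1,\dots,w_m$. It has codimension at most $mD$. We rule out three cases.

**Case 1: $e>0$.** The fiber $\mathcal Y=\{w:(w_1,\dots,w_{m-1},w)\in\mathcal O\}$ is a submanifold of dimension $e$, and every field of $\mathfrak L_0$ is tangent to it.

Since $0<e<D$, we can choose a regular curve $\gamma$ in $\mathcal Y$ with $\gamma(0)=w_m$, and a function $\psi$ vanishing on $\mathcal Y$ with $d\psi(w_m)\ne0$. Map $Z\in\mathfrak L$ to the Taylor polynomial of degree $\nu$ of
$$s\mapsto d\psi(Z)(\gamma(s)).$$
By A.2, this linear map is onto $\mathbb R^{\nu+1}$. It vanishes on $\mathfrak L_0$, which is impossible for $\nu\ge mD$.

**Case 2: $e=0$ and $m\ge3$.** We use the classical rigidity of three-webs, in the following direct form.

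Each projection of $\mathcal O$ to $m-1$ factors is now a local diffeomorphism. Freeze $w_4,\dots,w_m$. What remains of $\mathcal O$ is the graph of an analytic map $\Psi$ from the first two factors to the third, and both partial derivatives of $\Psi$ are invertible. Choose analytic coordinates centered at $w_1,w_2,w_3$ in which $\Psi(p,0)=\Psi(0,p)=p$.

A field $Z\in\mathfrak L_0$ has germs $Y_1,Y_2,Y_3$ in these coordinates, all vanishing at $0$. Tangency to the graph means
$$Y_3(\Psi(p,p'))=D_1\Psi(p,p')\,Y_1(p)+D_2\Psi(p,p')\,Y_2(p').$$
Setting $p'=0$, and then $p=0$, gives $Y_1=Y_2=Y_3=:Y$. Put $H(p)=\Psi(p,p)=2p+O(|p|^2)$. Then
$$Y(H(p))=DH(p)\,Y(p).$$

If the lowest nonzero homogeneous part of $Y$ has degree $l$, this identity forces $2^l=2$. By analyticity, a field of $\mathfrak L_0$ is therefore determined by its $1$-jet at $w_3$. So $\mathfrak L$ is finite-dimensional, contradicting A.2.

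**Case 3: $e=0$ and $m=2$.** Now $\mathcal O$ is the graph of a local diffeomorphism $\Psi$ with $\Psi(w_1)=w_2$ and
$$D\Psi(w)\,Z_i(w)=Z_i(\Psi(w))\qquad(1\le i\le D+1).$$
Every $z_i$ is an eigenvector of $D\Psi(w)$. Since any $D$ of these $D+1$ vectors are independent, $D\Psi(w)=\lambda(w)I$ with $\lambda(w)>0$. As $D\ge2$, equality of mixed partial derivatives forces $\lambda$ to be constant.

Thus $\Psi(w)=\lambda w+w_0$ for some vector $w_0$, and
$$\operatorname{sech}^2(\lambda s+w_0\cdot z_i)=\lambda\operatorname{sech}^2s$$
on an interval of values of $s$, hence for all $s$. Comparing the maximum values gives $\lambda=1$. Comparing their locations gives $w_0\cdot z_i=0$ for all $i$, so $w_0=0$. Then $w_1=w_2$, a contradiction.

All three cases are impossible, so (5) is onto for every $m$. ∎
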